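\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Zb}{\mathbb Z}
\newcommand{\WL}{\mathsf{WL}}
\newcommand{\MPNN}{\mathsf{MPNN}}
\newcommand{\MPNNs}{\mathsf{MPNN}\text{s}}
\newcommand{\homc}{\mathsf{hom}}
\newcommand{\inj}{\mathsf{inj}}
\newcommand{\ext}{\mathbin{\triangleright}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Which Homomorphism Counts Do Graph Neural Networks\\ with Local Graph Parameters Determine?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing networks are often given the homomorphism counts of a finite set $\F$ of rooted patterns as input features. Barcel\'o, Geerts, Reutter and Ryschkov proved that $d$ layers can then separate two vertices exactly when the count of some $\F$-pattern tree of depth at most $d$ does. We find the largest class of patterns for which this theorem holds. For every finite set $\F$ of connected patterns and every $d$, a recursive linear span condition describes all patterns whose counts at a vertex are determined by $d$ layers. The class can be strictly larger than the class of pattern trees. As a consequence, we can compare any two feature sets at any two depths. In particular, we characterise when a new pattern leaves the power of bounded-depth networks unchanged. Deciding this is $\mathsf{EXPTIME}$-complete, and recovering a redundant pattern may take exponentially many layers. The main tool is a construction of graphs with exactly prescribed local homomorphism counts.
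\end{abstract}

\section{Introduction}

\paragraph{Context.}
Message passing neural networks ($\MPNNs$) separate no more vertices than the Weisfeiler-Leman ($\WL$) test \citep{Morris,Xu}, and the information collected by this test amounts to homomorphism counts of trees \citep{Dvorak,DGR}. An inexpensive way to go further is to count a few rooted patterns at each vertex beforehand and to supply the results as features. Barcel\'o, Geerts, Reutter and Ryschkov \citep{BGRR} call the resulting networks $\F$-$\MPNNs$, where $\F$ is the set of patterns. Their main theorem describes the power of these networks by the counts of \emph{$\F$-pattern trees}, which are trees with members of $\F$ attached to their vertices.

That theorem exhibits counts that the network determines. To choose $\F$, one also has to know which counts it does \emph{not} determine. Being a pattern tree is not necessary for being determined. For instance, a network that receives the product of the triangle count and the degree can compute the degree in one layer and divide by it. The authors of \citep{BGRR} give a sufficient condition for a new pattern to be useless, in terms of joins, and one for it to be useful, in terms of the treewidth of its core. They leave a complete characterisation open. We provide one for vertex embeddings computed with a bounded number of layers.

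\paragraph{Our contributions.}
Patterns are connected and rooted, and may carry vertex labels. Nothing else is assumed about them.
\begin{enumerate}
\item For every finite $\F$ and every $d$, we characterise the patterns whose counts are determined by $d$ layers (Theorem~\ref{thm:main}). The criterion extends to linear combinations of counts, and hence to subgraph counts (Proposition~\ref{prop:linear}).
\item We characterise when $\F$-$\MPNNs$ with $d$ layers are at least as expressive as $\F'$-$\MPNNs$ with $e$ layers (Theorem~\ref{thm:compare}).
\item We show that it is $\mathsf{EXPTIME}$-complete to decide whether adding a pattern leaves the power of $\F$-$\MPNNs$ unchanged. For inputs with $n$ vertices, a redundant pattern can always be recovered with $2^{O(n\log n)}$ layers, and $2^{\Omega(n)}$ layers are sometimes needed (Theorem~\ref{thm:complexity}).
\item We show that the bound on the depth matters. Some counts are determined by the stable colouring on all finite graphs, but by no fixed number of layers (Proposition~\ref{prop:stable}).
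\end{enumerate}
All proofs are in the appendix.

\paragraph{Related Work.}
The class we describe is a rooted version of Roberson's homomorphism distinguishing closure \citep{Roberson}, also called homomorphism expressivity \citep{Zhang}. It is known for graphs of bounded treewidth \citep{Neuen}, for subgraph and local higher-order networks \citep{Zhang}, and for several minor-closed classes \citep{NS}; see \citep{Topo} for the general theory. The usual witnesses are Cai-F\"urer-Immerman graphs \citep{CFI}. They do not suffice here: their pair for the triangle, two triangles against a hexagon, is already separated by the $5$-cycle. Jin et al.\ \citep{Jin} compare a graph parameter with its homomorphism basis as input features. Sch\"onherr et al.\ \citep{DHN} separate $\F$-$\MPNNs$ from networks that pass messages along patterns.

Closest to our criterion is a theorem of Kwiecie\'n, Marcinkowski and Ostropolski-Nalewaja \citep{KMO} on unrooted counts without message passing (see also \citep{Seppelt}). Finitely many counts determine the count of $Q$ exactly when the vector of connected components of $Q$ is spanned by the vectors of those given structures that map to $Q$. We take from them the form of the criterion in round zero, and the idea of rescaling counts along an orthogonal vector. Their witnesses are built from disjoint unions, on which the counts are linear. We need to control the counts at all vertices of a neighbourhood simultaneously. Lemma~\ref{lem:realise}, which does this, is an exact and local relative of the independence theorem of Erd\H{o}s, Lov\'asz and Spencer \citep{ELS}.

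\section{\boldmath Patterns and $\F$-$\MPNNs$}\label{sec:prelim}

\paragraph{Graphs.}
Graphs are simple and undirected, with vertex labels from a finite alphabet. They are finite unless stated otherwise. We write $G^v$ for $G$ rooted at $v$, and $|G|$ for its number of vertices. A \emph{pattern} is a connected rooted graph, taken up to isomorphism. Homomorphisms preserve edges, labels and roots. We write $\homc(P,G^v)$ for their number, $\inj(P,G^v)$ for the number of injective ones, and $P\to G^v$ if one exists.

\paragraph{\boldmath The $\F$-$\WL$ test.}
Let $\F$ be a finite set of patterns. We write $G^v\equiv^0_\F H^w$ if $v$ and $w$ have the same label and $\homc(P,G^v)=\homc(P,H^w)$ for all $P\in\F$. We write $G^v\equiv^{d+1}_\F H^w$ if $G^v\equiv^d_\F H^w$ and some bijection $\beta:N_G(v)\to N_H(w)$ satisfies $G^u\equiv^d_\F H^{\beta(u)}$ for all neighbours $u$ of $v$. An $\F$-$\MPNN$ with $d$ layers cannot separate $\equiv^d_\F$-equivalent vertices. One with injective aggregation and update functions separates all others.

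An \emph{$\F$-pattern tree of depth $d$} arises from a rooted tree of depth $d$ by attaching members of $\F$, at their roots, to its vertices. We start from the following result \citep[Theorem~1 and its proof]{BGRR}:
\begin{equation}\label{eq:bgrr}
G^v\equiv^d_\F H^w\iff
\begin{array}{l}\homc(T,G^v)=\homc(T,H^w)\text{ for all}\\ \F\text{-pattern trees $T$ of depth at most $d$.}\end{array}
\end{equation}
A function of rooted graphs is \emph{determined in $d$ rounds} if it is constant on the classes of $\equiv^d_\F$. We say this of a pattern $Q$ if it holds for $\homc(Q,\cdot)$. These patterns form the largest class that can be used on the right-hand side of \eqref{eq:bgrr}.

\paragraph{Primes and stems.}
If $P$ and $R$ have the same root label, their \emph{join} $P\star R$ is obtained by identifying the roots. Its count is the product of the counts of $P$ and $R$. A pattern is \emph{prime} if deleting its root leaves a non-empty connected graph. Every pattern $T$ is a join of primes in a unique way, a single vertex being an empty join. We call these primes the \emph{factors} of $T$. The vector $[T]$ records their multiplicities, in the rational vector space with one coordinate for each prime.

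A \emph{stem} is a prime whose root has degree one. It has the form $D_iT$, obtained from a pattern $T$ by adding a new root with label $i$ adjacent to the old one. We usually omit the label and write $DT$. If $v$ carries that label, then
\begin{equation}\label{eq:stem}
\homc(DT,G^v)=\sum_{u\in N_G(v)}\homc(T,G^u).
\end{equation}

\section{\boldmath The Counts Determined by $\F$-$\MPNNs$}\label{sec:main}

\subsection{Characterisation in terms of linear spans}

A network can multiply counts and sum them over neighbours, which produces the pattern trees. It can also take roots, and divide by counts that are non-zero. To keep track of the latter we use a \emph{context}: a rooted graph $C$ that is assumed to map to the current vertex. A pattern that maps to $C$ has a positive count there.

The context changes when we pass to a neighbour. In \eqref{eq:stem}, only the neighbours $u$ with $T\to G^u$ matter. Let $C\ext T$ be the disjoint union of $C$ and $T$, with an edge between their roots, rooted at the root of $T$. If $C\to G^v$, then $C\ext T\to G^u$ for each such neighbour $u$.

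We define a set $S_d(C)$ of stems and a rational vector space $L_d(C)$ by $S_0(C):=\emptyset$ and
\begin{align*}
L_d(C)&:=\operatorname{span}\bigl(\{[P]\mid P\in\F,\ P\to C\}\cup\{[P]\mid P\in S_d(C)\}\bigr),\\
S_{d+1}(C)&:=\{DT\mid DT\to C\text{ and }[T]\in L_d(C\ext T)\}.
\end{align*}
Our main result says that these operations account for every count that is determined.

\begin{theorem}\label{thm:main}
Let $\F$ be a finite set of patterns and let $d\ge0$. A pattern $Q$ is determined in $d$ rounds if and only if $[Q]\in L_d(Q)$.
\end{theorem}

Suppose that every member of $\F$ is a prime but not a stem, as is the case for cycles. Then all spaces $L_d(C)$ are spanned by unit vectors, and the determined patterns are just the $\F$-pattern trees of depth at most $d$. In general there are more, as two unlabelled examples show.

First let $\F=\{K_3\star K_2\}$. The edge $K_2$ belongs to $S_1(K_3)$, so $[K_3]=[K_3\star K_2]-[K_2]$ lies in $L_1(K_3)$. It does not lie in $L_0(K_3)$. The triangle therefore needs exactly one round.

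Next let $\F=\{K_4,\ K_3\star DK_4\}$. Both features vanish on graphs without $4$-cliques, so neither $K_3$ nor $DK_3$ is ever determined. Now take $Q=K_4\star DK_3$ and $C=Q\ext K_3$. We have $K_3\star DK_4\to C$ and $DK_4\in S_1(C)$, so $[K_3]\in L_1(C)\setminus L_0(C)$. Hence $DK_3\in S_2(Q)\setminus S_1(Q)$, and $Q$ needs exactly two rounds. The $4$-clique at the root is what permits a division at its neighbours.

\subsection{Subgraph counts}

A product argument due to Seppelt \citep{Seppelt}, used for $k$-$\WL$ in \citep{Neuen,LB}, carries the theorem over to linear combinations.

\begin{proposition}\label{prop:linear}
Let $Q_1,\dots,Q_m$ be distinct patterns and $c_1,\dots,c_m$ non-zero reals. Then $\sum_ic_i\homc(Q_i,\cdot)$ is determined in $d$ rounds if and only if $[Q_i]\in L_d(Q_i)$ for all $i$.
\end{proposition}

The number of copies of a pattern $P$ at a vertex is such a combination, in which precisely the homomorphic images of $P$ occur \citep{CDM}. So we also obtain a complete list of the subgraph counts that $d$ layers determine.

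\section{When Is a Pattern Redundant?}\label{sec:redundant}

\subsection{Comparing two sets of patterns}

In the next statement the spaces $L$ are those defined from $\F$.

\begin{theorem}\label{thm:compare}
Let $\F'$ be a non-empty finite set of patterns, each with at least one edge. Then $\equiv^d_\F$ implies $\equiv^e_{\F'}$ if and only if $d\ge e$ and $[P]\in L_{d-e}(P)$ for all $P\in\F'$.
\end{theorem}

Thus the obvious simulation, which first recovers the features and then runs the other network, always has optimal depth.

As in \citep{BGRR}, one class of networks is upper bounded by another if each network of the first is upper bounded by some network of the second. Call $Q$ \emph{redundant for $\F$} if $(\F\cup\{Q\})$-$\MPNNs$ are upper bounded by $\F$-$\MPNNs$ in this sense. Since every network has finitely many layers, we obtain
\[
Q\text{ is redundant for }\F\iff [Q]\in L_d(Q)\text{ for some }d.
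\]

\subsection{Deciding redundancy}

The last condition involves infinitely many depths and contexts, but it can be decided. Let $n$ be the total number of vertices of the patterns in $\F\cup\{Q\}$.

\begin{theorem}\label{thm:complexity}
\begin{enumerate}
\item[(a)] If $Q$ is redundant for $\F$, then it is determined in $n(n+1)^n$ rounds. In time $2^{O(n\log n)}$ one can decide redundancy and compute the least sufficient number of rounds.
\item[(b)] There is a fixed label alphabet over which deciding redundancy is $\mathsf{EXPTIME}$-complete. Over this alphabet there are instances, with $n$ arbitrarily large, in which $Q$ is redundant but needs $2^{\Omega(n)}$ rounds.
\end{enumerate}
\end{theorem}

A redundant pattern may therefore be well worth adding, since it can replace exponentially many layers.

\subsection{Unboundedly many rounds}

If the number of rounds may grow with the input graph, the answer changes.

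\begin{proposition}\label{prop:stable}
On unlabelled graphs, let $\F=\{DDK_3\}$ and $Q=DK_3$. If $G^v\equiv^d_\F H^w$ for all $d$, then $\homc(Q,G^v)=\homc(Q,H^w)$. Nevertheless, $Q$ is not redundant for $\F$.
\end{proposition}

Two sets of patterns can thus give the same stable colouring on every finite graph, while the corresponding classes of networks differ in power.

\section{Conclusion}

At any fixed depth, the counts that an $\F$-$\MPNN$ determines at a vertex are those obtained by products, roots, sums over neighbours, and divisions justified by the context. This gives an effective and complete comparison of feature sets. Two variants are not characterised here: determination by the stable colouring, and determination of unrooted counts by a graph-level readout. Our criterion is sufficient for both, and Proposition~\ref{prop:stable} shows that it is not necessary for the first.

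\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{BGRR} P.~Barcel\'o, F.~Geerts, J.~Reutter, M.~Ryschkov. Graph neural networks with local graph parameters. NeurIPS 2021. arXiv:2106.06707.
\bibitem{CFI} J.-Y.~Cai, M.~F\"urer, N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 1992.
\bibitem{CKS} A.~Chandra, D.~Kozen, L.~Stockmeyer. Alternation. \emph{J.~ACM} 28, 1981.
\bibitem{CDM} R.~Curticapean, H.~Dell, D.~Marx. Homomorphisms are a good basis for counting small subgraphs. STOC 2017.
\bibitem{DGR} H.~Dell, M.~Grohe, G.~Rattan. Lov\'asz meets Weisfeiler and Leman. ICALP 2018.
\bibitem{Topo} J.~van Dobben de Bruyn, J.~Marqu\`es, D.~Roberson, T.~Seppelt, G.~L.~Spitzer, P.~Zeman. Topological and geometric perspectives on homomorphism indistinguishability. arXiv:2610.07927.
\bibitem{Dvorak} Z.~Dvo\v{r}\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J.~Graph Theory} 64, 2010.
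\bibitem{ELS} P.~Erd\H{o}s, L.~Lov\'asz, J.~Spencer. Strong independence of graphcopy functions. In \emph{Graph Theory and Related Topics}, 1979.
\bibitem{Jin} E.~Jin, M.~Bronstein, \.{I}.~\.{I}.~Ceylan, M.~Lanzinger. Homomorphism counts for graph neural networks: all about that basis. ICML 2024.
\bibitem{KMO} J.~Kwiecie\'n, J.~Marcinkowski, P.~Ostropolski-Nalewaja. Determinacy of real conjunctive queries. The Boolean case. PODS 2022. arXiv:2112.12742.
\bibitem{LB} M.~Lanzinger, P.~Barcel\'o. On the power of the Weisfeiler-Leman test for graph motif parameters. ICLR 2024.
\bibitem{Lovasz} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. AMS, 2012.
\bibitem{Morris} C.~Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI 2019.
\bibitem{Neuen} D.~Neuen. Homomorphism-distinguishing closedness for bounded treewidth. STACS 2024.
\bibitem{NS} D.~Neuen, T.~Seppelt. Distinguishing graphs by counting homomorphisms from sparse graphs. LICS 2026. arXiv:2601.18602.
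\bibitem{Roberson} D.~Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.
\bibitem{DHN} M.~Sch\"onherr, B.~ten Cate, M.~Funk, B.~Kimelfeld, C.~Lutz, A.~Soeteman. Expressive power of deep homomorphism networks over relational databases. arXiv:2605.22852.
\bibitem{Seppelt} T.~Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. \emph{Inf.~Comput.} 301, 2024.
\bibitem{Xu} K.~Xu, W.~Hu, J.~Leskovec, S.~Jegelka. How powerful are graph neural networks? ICLR 2019.
\bibitem{Zhang} B.~Zhang, J.~Gai, Y.~Du, Q.~Ye, D.~He, L.~Wang. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. ICLR 2024.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs of Section~\ref{sec:main}}

\subsection{Two basic facts}

The definitions of $S_d(C)$ and $L_d(C)$ also make sense for infinite $C$. Since $C\to C'$ implies $C\ext T\to C'\ext T$, induction on $d$ gives the following.

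\begin{lemma}\label{lem:mono}
If $C\to C'$ and $d\le d'$, then $S_d(C)\subseteq S_{d'}(C')$ and $L_d(C)\subseteq L_{d'}(C')$.\qed
\end{lemma}

The next lemma is a standard argument of Lov\'asz \citep[Chapter~5]{Lovasz}.

\begin{lemma}\label{lem:lovasz}
Let $\T$ be a finite set of patterns that contains the image of every homomorphism between two of its members. Then the matrix $(\homc(T,T'))_{T,T'\in\T}$ is invertible.
\end{lemma}
\begin{proof}
Sort homomorphisms by their images. This writes the matrix as a product of one that counts homomorphisms surjective on vertices and edges, and one that counts rooted subgraphs. If $\T$ is ordered by the number of vertices plus edges, both are triangular with positive diagonal.
\end{proof}

\subsection{Graphs with prescribed counts}

Fix $k\ge2$ and a finite graph $B$, whose vertices we call \emph{types}. A \emph{typed graph} is a graph together with a homomorphism to $B$. Homomorphisms between typed graphs must preserve types. Let $\K_\tau$ be the set of typed patterns with between $2$ and $k$ vertices whose root has type $\tau$. For a typed pattern $\Gamma$ of any size with root type $\tau$, and a rational $\alpha>0$, put
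\[
h_\alpha(\Gamma):=\bigl(\alpha^{|K|-1}\homc(K,\Gamma)\bigr)_{K\in\K_\tau}.
\]
Let $\C_\tau\subseteq\Rb^{\K_\tau}$ be the closed convex cone generated by these vectors. It has non-empty interior by Lemma~\ref{lem:lovasz}, with types in the role of labels.

A \emph{block} of a pattern is a maximal subgraph that is $2$-connected or a single edge. We root it at its vertex nearest to the root of the pattern. Given vectors $t_\tau\in\Rb^{\K_\tau}$ for all types, we write $t(K)$ for $t_\tau(K)$ when $K\in\K_\tau$.

\begin{lemma}\label{lem:realise}
For every type $\tau$, let $t_\tau$ be a rational interior point of $\C_\tau$. Then there are positive integers $M,N$ and a locally finite, possibly infinite, typed graph $X$ in which all types occur, such that for every vertex $x$ of type $\tau$ and every $K\in\K_\tau$,
\[
\homc(K,X^x)=y(K):=N^{|K|-1}\prod_{K'\text{ block of }K}M\,t(K').
\]
\end{lemma}

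\begin{proof}
Let $\Gamma[m]$ be obtained from $\Gamma$ by replacing each vertex with $m$ non-adjacent twins, and root it at a twin of the old root. Then $h_1(\Gamma[m])=h_m(\Gamma)$.

\smallskip\noindent\underline{Gadgets.}
Each $t_\tau$ is interior to a cone generated by finitely many vectors $h_\alpha(\Gamma)$. Let $N_0$ be a common denominator of all the $\alpha$ involved. Multiplying every coordinate $K$ by $N_0^{|K|-1}$ turns $h_\alpha(\Gamma)$ into $h_1(\Gamma[\alpha N_0])$, and this rescaling of $t$ can be absorbed into $N$. So we may assume that $\alpha=1$ throughout.

Let $\mathcal G$ be the finite set of unrooted typed graphs used for all types together. Let $A_\tau$ be the matrix with columns $h_1(\Gamma^p)$, where $\Gamma\in\mathcal G$ and $p$ is any vertex of $\Gamma$ of type $\tau$. As $t_\tau$ is interior to the cone of these columns, $A_\tau$ has full row rank and $t_\tau=A_\tau\gamma_\tau$ for a strictly positive vector $\gamma_\tau$. Choose an integer $\Delta>0$ and integer matrices $R_\tau$ with $A_\tau R_\tau=\Delta I$.

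Call $z\in\Delta\Zb^{\K_\tau}$ \emph{attainable} if $z=A_\tau m$ for a vector $m$ of positive integers. For every $c$ and all sufficiently large $M$,
\begin{equation}\label{eq:attain}
\text{every }z\in\Delta\Zb^{\K_\tau}\text{ with }\|z-Mt_\tau\|_\infty\le c\text{ is attainable.}
\end{equation}
Indeed, let $m_0=\Delta\lfloor M\gamma_\tau/\Delta\rfloor$ and $m=m_0+R_\tau(z-A_\tau m_0)/\Delta$. Then $m$ is integral, $A_\tau m=z$, and $m-M\gamma_\tau$ is bounded independently of $M$.

By \eqref{eq:attain}, every residue class of $\Delta\Zb^{\K_\tau}$ modulo $2^k\Delta$ has an attainable member. Fix one for each class and each $\tau$, and call these vectors \emph{digits}. Let $c_0$ bound their entries. Fix $M$ such that \eqref{eq:attain} holds for $c=c_0+1$ and all $\tau$.

\smallskip\noindent\underline{Multiplicities.}
Let $\Delta'$ be a common denominator of all $t(K)$. For a large $\ell$, let $N$ be the least multiple of $\Delta\Delta'$ with $N\ge2^\ell$. Below, $\rho$ ranges over the partitions of the vertices of $K$ in which each class has a single type. The quotient $K/\rho$ is again in $\K_\tau$. By M\"obius inversion,
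\begin{equation}\label{eq:moebius}
\homc(K,\cdot)=\sum_\rho\inj(K/\rho,\cdot),\qquad \inj(K,\cdot)=\sum_\rho\mu_\rho\homc(K/\rho,\cdot),
\end{equation}
where the $\mu_\rho$ are integers and $\mu_\rho=1$ for the partition into singletons. Define
\[
g(K):=\begin{cases}\sum_\rho\mu_\rho\,y(K/\rho)&\text{if $K$ is a single block,}\\ MN^{|K|-1}t(K)&\text{otherwise,}\end{cases}
\qquad s(K):=\sum_\rho g(K/\rho).
\]
Then $s(K)\in\Delta\Zb$ and $s(K)=Mt(K)N^{|K|-1}+O(N^{|K|-2})$. In particular, $s(K)/2^{\ell(|K|-1)}$ tends to $Mt(K)$ as $\ell\to\infty$.

We expand $s$ in digits, separately for each $\tau$. Let $s_0$ be the restriction of $s$ to $\K_\tau$. For $i<\ell$, let $\delta_i$ be the digit congruent to $s_i$, and put
\[
s_{i+1}(K):=\bigl(s_i(K)-\delta_i(K)\bigr)/2^{|K|-1}\in\Delta\Zb.
\]
The entry $s_\ell(K)$ differs from $s(K)/2^{\ell(|K|-1)}$ by at most $c_0(\frac12+\frac14+\cdots)=c_0$. So for large $\ell$ the vector $\delta_\ell:=s_\ell$ is attainable by \eqref{eq:attain}. We obtain positive integers $m(i,\Gamma,p)$ such that, for $K\in\K_\tau$,
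\begin{equation}\label{eq:digits}
s(K)=\sum_{i=0}^\ell2^{i(|K|-1)}\delta_i(K)=\sum_{i=0}^\ell\ \sum_{\Gamma\in\mathcal G}\ \sum_{p\text{ of type }\tau}m(i,\Gamma,p)\,\homc(K,\Gamma^p[2^i]).
\end{equation}

\smallskip\noindent\underline{Gluing.}
Start with one vertex of each type, and treat vertices in their order of creation. When $x$ is treated, attach fresh copies of the graphs $\Gamma[2^i]$ to it, each meeting the existing graph only in $x$. Do this until, for all $i$, $\Gamma$ and all $p$ of the same type as $x$, the vertex $x$ is a twin of $p$ in exactly $m(i,\Gamma,p)$ copies of $\Gamma[2^i]$. This is possible because $x$ previously lay in at most one copy and all the multiplicities are positive. The limit $X$ is locally finite, and each of its edges and $2$-connected subgraphs lies in exactly one copy.

Let $x$ have type $\tau$, and let $Y$ range over the copies containing $x$. By \eqref{eq:digits}, we have $\sum_Y\homc(K,Y^x)=s(K)$ for all $K\in\K_\tau$. Inverting the relation between $s$ and $g$ gives $\sum_Y\inj(K,Y^x)=g(K)$. If $K$ is a single block, this says that $\inj(K,X^x)=g(K)$.

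We now prove $\homc(K,X^x)=y(K)$ by induction on $|K|$, for all $x$ at once. If $K$ has several blocks, their counts depend only on types by induction. Mapping the blocks one after another from the root shows that the count of $K$ is their product, which is $y(K)$. If $K$ is a single block, then \eqref{eq:moebius} gives $\sum_\rho\mu_\rho\homc(K/\rho,X^x)=\sum_\rho\mu_\rho y(K/\rho)$. The terms of the proper quotients agree by induction, so the terms of $K$ itself agree too.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\fbox{$\Longleftarrow$} Suppose that $G^v\equiv^d_\F H^w$ and $C\to G^v$. We prove two statements by induction on $d$, for every vector $\xi\in L_d(C)$.
\begin{enumerate}
\item[(1)] Each prime $P$ with $\xi(P)\ne0$ maps to both $G^v$ and $H^w$.
\item[(2)] If also $C\to H^w$, then $\sum_P\xi(P)\log\bigl(\homc(P,G^v)/\homc(P,H^w)\bigr)=0$, where the sum is over those primes.
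\end{enumerate}
It suffices to treat the generators of $L_d(C)$. A pattern in $\F$ that maps to $C$ has the same positive count at $v$ and $w$, which gives both statements.

Now let $DT\in S_d(C)$, and let $\beta$ be the bijection witnessing $G^v\equiv^d_\F H^w$. If $u\in N_G(v)$ and $T\to G^u$, then $C\ext T\to G^u$. Statement (1) for $d-1$, and the equality of labels, give $T\to H^{\beta(u)}$. Such a $u$ exists because $DT\to C\to G^v$. Hence $DT\to H^w$, proving (1). If also $C\to H^w$, then by symmetry $T$ maps to both or neither of $G^u$ and $H^{\beta(u)}$. In the first case $C\ext T$ maps to both, and (2) for $d-1$ shows that the two counts of $T$ are equal. Summing over $u$ as in \eqref{eq:stem} proves (2).

Finally, let $[Q]\in L_d(Q)$. If $Q$ maps to neither $G^v$ nor $H^w$, both counts vanish. Otherwise it maps to both by (1), and the counts agree by (2).

\medskip\noindent
\fbox{$\Longrightarrow$} Suppose that $[Q]\notin L_d(Q)$. Let $k\ge2$ bound the number of vertices of every pattern in $\F\cup\{Q\}$, and call a pattern \emph{small} if it has at most $k$ vertices. We design finitely many types, each carrying two vectors of intended counts, and then realise both by Lemma~\ref{lem:realise}.

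\paragraph{A graph containing the contexts.}
Let $U_0=Q$, with root $r$. Obtain $U_{i+1}$ from $U_i$ by attaching to every vertex $q$ a copy of each small stem that maps to $U_i^q$. Let $U=\bigcup_iU_i$. Each attached copy can be folded into $U_i$, so $U$ retracts onto every $U_i$. We abbreviate $L_j(U^q)$ and $S_j(U^q)$ to $L_j(q)$ and $S_j(q)$. By Lemma~\ref{lem:mono}, $L_d(r)=L_d(Q)$.

For $j\ge1$ and every small stem $DT\to U^q$ we have
\begin{equation}\label{eq:local}
DT\in S_j(q)\iff [T]\in L_{j-1}(q')\text{ for all }q'\in N_U(q)\text{ with }T\to U^{q'}.
\end{equation}
The forward implication holds because $U^q\ext T\to U^{q'}$. For the converse, take $i$ with $q\in U_i$, and let $q'$ be the neighbour of $q$ in the copy of $DT$ attached in the next step. Folding the other new copies gives $U^{q'}\to U_i^q\ext T\to U^q\ext T$, and Lemma~\ref{lem:mono} applies.

Let $\T_q$ be the finite set of small patterns that map to $U^q$, and let $\Pi_q$ be the set of primes among them. We extend a vector $a\in\Rb^{\Pi_q}$ to all small patterns by setting $a(T):=\prod_Pa(P)^{[T](P)}$ if $T\in\T_q$, and $a(T):=0$ otherwise.

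\paragraph{Types.}
Every type $\tau$ has a \emph{position} $q\in U$, a \emph{level} $j\ge-1$, and two vectors $a_\tau,b_\tau\in\Qb^{\Pi_q}$.
\begin{itemize}
\item A type of level $j\ge0$ is a tuple $(q,j,a,b)$ such that $a(T)=b(T)$ for all $T\in\T_q$ with $[T]\in L_j(q)$. Its \emph{mirror} is $(q,j,b,a)$.
\item A type of level $-1$ is a triple $(Z,\psi,z)$, where $Z$ is a finite connected graph, $\psi:Z\to U$ is a homomorphism and $z$ is a vertex of $Z$. Its position is $\psi(z)$, and $a(P)=b(P)=\homc(P,Z^z)$. It is its own mirror.
\end{itemize}
A finite set $B$ of types is a graph as follows. Each type has the label of its position. Two types are adjacent if their positions are adjacent and their levels differ by at most one.

A prime $P$ consists of the unique block $K$ containing its root, together with a pattern $T_x$ attached at each non-root vertex $x$ of $K$. The block $K$ is an edge exactly when $P$ is a stem. For $\tau\in B$ at position $q$, define a linear map $\Lambda^a_\tau:\Rb^{\K_\tau}\to\Rb^{\Pi_q}$ by
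\begin{equation}\label{eq:lambda}
\Lambda^a_\tau(t)(P):=\sum_{\varphi:K\to B^\tau}t(K,\varphi)\prod_{x}a_{\varphi(x)}(T_x),
\end{equation}
where $(K,\varphi)$ is $K$ typed by $\varphi$, and $x$ ranges over the non-root vertices of $K$. Define $\Lambda^b_\tau$ likewise, and put $\Lambda(t,t'):=(\Lambda^a_\tau(t),\Lambda^b_\tau(t'))$. If $\tau$ has level $j\ge0$, let
\[
\W:=\{(a,b)\in\Rb^{\Pi_q}\times\Rb^{\Pi_q}\mid a(P)=b(P)\text{ for all }P\in S_j(q)\cap\Pi_q\}.
\]
Then $(a_\tau,b_\tau)\in\W$. For $j=0$ the space $\W$ is everything. For $j\ge1$,
\begin{equation}\label{eq:inW}
\Lambda(t,t')\in\W\quad\text{whenever $t$ and $t'$ agree on all single edges.}
\end{equation}
Indeed, let $DT\in S_j(q)\cap\Pi_q$. Every neighbour $\sigma$ of $\tau$ has level at least $j-1\ge0$, so $a_\sigma(T)=b_\sigma(T)$ by \eqref{eq:local} and Lemma~\ref{lem:mono}.

\paragraph{Supported types.}
We first solve the equations $\Lambda(t,t')=(a_\tau,b_\tau)$ using only types of the next lower level. Let $\tau$ have position $q$ and level $j\ge0$, and let $\Theta$ be a finite set of types of level $j-1$. Let $\K^\circ$ consist of the members of $\K_\tau$ whose non-root vertices all have types in $\Theta$. We view $\Rb^{\K^\circ}$ as a subspace of $\Rb^{\K_\tau}$. On this subspace $\Lambda$ depends only on $q$ and $\Theta$, and not on $a_\tau$ or $b_\tau$.

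Let $\C^\circ\subseteq\Rb^{\K^\circ}$ be the cone generated by the vectors $(\homc(K,\Gamma))_{K\in\K^\circ}$ with $\Gamma\in\K^\circ$. It has non-empty interior in $\Rb^{\K^\circ}$ by Lemma~\ref{lem:lovasz}. Moreover,
\begin{equation}\label{eq:cones}
\C^\circ\subseteq\C_\tau\quad\text{for every finite }B\supseteq\Theta\cup\{\tau\}.
\end{equation}
To see this, let $\Gamma_m$ arise from $\Gamma$ by replacing each non-root vertex with $m$ twins. As $m\to\infty$, the vector $h_{1/m}(\Gamma_m)$ tends to the generator given by $\Gamma$.

Let $\V$ be the space of pairs $(t,t')$ of vectors in $\Rb^{\K^\circ}$, where for $j\ge1$ we require that $t$ and $t'$ agree on single edges. Let $\V^+$ be its open subset on which both $t$ and $t'$ are interior to $\C^\circ$. By \eqref{eq:inW}, $\Lambda(\V)\subseteq\W$.

All types of level $-1$ are called \emph{supported}. A type $\tau$ of level $j\ge0$ is \emph{supported} if there is a finite set $\Theta$ of supported types of level $j-1$ such that
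\[
\Lambda(\V)=\W\qquad\text{and}\qquad(a_\tau,b_\tau)\in\Lambda(\V^+).
\]
The definition is symmetric in $a$ and $b$, so mirrors of supported types are supported.

\begin{lemma}\label{lem:supported}
Let $q\in U$ and $j\ge-1$.
\begin{enumerate}
\item[(i)] If $j\ge0$, there is a non-empty open set $O\subseteq\Rb^{\Pi_q}$ such that every type $(q,j,a,b)$ with $a,b\in O$ is supported.
\item[(ii)] On the supported types $\sigma$ of position $q$ and level $j$, the following functions are jointly linearly independent: $a_\sigma(T)$ for $T\in\T_q$, and, if $j\ge0$, also $b_\sigma(T)$ for $T\in\T_q$ with $[T]\notin L_j(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$, for all positions at once. For $j=-1$, part (ii) is Lemma~\ref{lem:lovasz} applied to $\T_q$. Let $j\ge0$.

\smallskip\noindent\underline{Part (i).}
For $q'\in U$ and $T\in\T_{q'}$, part (ii) for level $j-1$ provides a finitely supported weighting $\nu_{q',T}$ of the supported types of position $q'$ and level $j-1$ that is dual to $a_\sigma(T)$. That is, the weighted sum of $a_\sigma(T)$ is $1$, and the weighted sum of every other function listed in (ii) is $0$. We use finitely many of these weightings below. Let $\Theta$ consist of their supports and the mirrors of these. Write $e_P$ for the unit vector of $P\in\Pi_q$.

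Suppose that $P$ is not a stem. Let $K$ and $T_x$ be as in \eqref{eq:lambda}, and fix $\psi:P\to U^q$. Define $t\in\Rb^{\K^\circ}$ by
\[
t(K',\varphi):=\sum_\iota\prod_x\nu_{\psi(x),T_x}\bigl(\varphi(\iota(x))\bigr),
\]
where $\iota$ ranges over the rooted isomorphisms from $K$ to $K'$. Any choice of types from the supports of these weightings is a valid typing of $K$, because $\psi$ is a homomorphism. So for a prime $P'$ with root block $K'$ and attached patterns $T'_x$, the sum over $\varphi$ in \eqref{eq:lambda} factorises. By duality, $\Lambda^a_\tau(t)(P')$ is the number of $\iota$ with $T'_{\iota(x)}=T_x$ for all $x$. This is positive for $P'=P$ and zero otherwise. Since $t$ vanishes on single edges, $(t,0)\in\V$. Thus $(e_P,0)\in\Lambda(\V)$.

Suppose that $P=DT$ is a stem. Choose $q'\in N_U(q)$ with $T\to U^{q'}$. If $j\ge1$ and $P\notin S_j(q)$, use \eqref{eq:local} to choose it with $[T]\notin L_{j-1}(q')$. Let $t$ take the value $\nu_{q',T}(\sigma)$ on the edge from $\tau$ to $\sigma$, and the value zero on all larger patterns. Then $\Lambda^a_\tau(t)=e_P$. For $j=0$ we have $(t,0)\in\V$, with image $(e_P,0)$. For $j\ge1$ we use $(t,t)\in\V$. The weighted sum of $b_\sigma(T')$ equals that of $a_\sigma(T')$ if $[T']\in L_{j-1}(q')$, and is zero otherwise. Hence $\Lambda(t,t)$ is $(e_P,e_P)$ if $P\in S_j(q)$, and $(e_P,0)$ if not.

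Mirroring the types in $\Theta$ induces a permutation $t\mapsto\bar t$ of coordinates. It preserves $\C^\circ$ and satisfies $\Lambda^a_\tau(\bar t)=\Lambda^b_\tau(t)$. Therefore $\Lambda(\V)$ is invariant under exchanging the two components, and the vectors found above show that $\Lambda(\V)=\W$.

Take an interior point $t_0$ of $\C^\circ$ and let $t=t_0+\bar t_0$. Then $(t,t)\in\V^+$ has an image of the form $(a_0,a_0)$. A surjective linear map is open, so $\Lambda(\V^+)$ contains $\W\cap(O\times O)$ for some neighbourhood $O$ of $a_0$. This proves (i).

\smallskip\noindent\underline{Part (ii).}
Choose $\lambda\in\Zb^{\Pi_q}$ orthogonal to $L_j(q)\cap\Qb^{\Pi_q}$, but to none of the finitely many vectors $[T]\notin L_j(q)$ with $T\in\T_q$. For rational $a$ near $a_0$ and rational $\theta$ near $1$, put $b(P):=\theta^{\lambda(P)}a(P)$. Then $b(T)=\theta^{\lambda\cdot[T]}a(T)$, so $(q,j,a,b)$ is a type, and it is supported by (i). A linear relation among the functions in (ii) thus gives
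\[
\sum_{T\in\T_q}\bigl(c_T+c'_T\,\theta^{\lambda\cdot[T]}\bigr)a(T)=0
\]
for all such $a$ and $\theta$, where $c'_T=0$ if $[T]\in L_j(q)$. The $a(T)$ are distinct monomials in $a$, so every bracket vanishes. Varying $\theta$ gives $c_T=c'_T=0$.
\end{proof}

\paragraph{Moving into the interior of the cones.}
Since $[Q]\notin L_d(r)$, Lemma~\ref{lem:supported}(ii) yields a supported type $\tau_0$ of position $r$ and level $d$ with $a_{\tau_0}(Q)\ne b_{\tau_0}(Q)$. Form a finite set $B$ of types, starting from $\tau_0$. With each type of level at least $0$, include one set $\Theta$ witnessing that it is supported. With each type $(Z,\psi,z)$, include $(Z,\psi,z')$ for all vertices $z'$ of $Z$.

The solutions found so far ignore the edges from a level to the level above it, so they need not be interior to the cones $\C_\tau$. We perturb them. Fix a rational interior point $u_\tau$ of $\C_\tau$ for each $\tau\in B$, and let $\varepsilon>0$ be a small rational number.

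For $\tau=(Z,\psi,z)$ of level $-1$, type $Z$ by $z'\mapsto(Z,\psi,z')$ and put $t_\tau=t'_\tau:=h_1(Z^z)+\varepsilon u_\tau$. Redefine the vectors $a_\tau,b_\tau$ on level $-1$ by the equations
\begin{equation}\label{eq:fix}
a_\tau=\Lambda^a_\tau(t_\tau),\qquad b_\tau=\Lambda^b_\tau(t'_\tau),
\end{equation}
and keep the vectors on all other levels. This is a recursion on the size of the prime, because each $T_x$ in \eqref{eq:lambda} is smaller than $P$. The new entries are rational polynomials in $\varepsilon$. At $\varepsilon=0$ they equal the old ones, since \eqref{eq:lambda} then counts the homomorphisms from $P$ to $Z^z$.

Now let $\tau$ have level at least $0$. With the redefined vectors, consider the affine map
\[
(t,t')\longmapsto\Lambda(t+\varepsilon u_\tau,\ t'+\varepsilon u_\tau)
\]
on its space $\V$. It takes values in $\W$, because \eqref{eq:inW} did not use the vectors of level $-1$. It depends continuously on $\varepsilon$. At $\varepsilon=0$ it is onto $\W$ and attains $(a_\tau,b_\tau)$ in the open set $\V^+$. Hence it attains this value in $\V^+$ for all small $\varepsilon$. The solutions form a rational affine subspace, so there is a rational solution $(t,t')\in\V^+$. Put $t_\tau:=t+\varepsilon u_\tau$ and $t'_\tau:=t'+\varepsilon u_\tau$.

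Fix one $\varepsilon$ that is small enough for all types. Now \eqref{eq:fix} holds for every $\tau\in B$. By \eqref{eq:cones}, all $t_\tau$ and $t'_\tau$ are rational interior points of $\C_\tau$. They agree on single edges whenever $\tau$ has level at least $1$.

\paragraph{The two graphs.}
Apply Lemma~\ref{lem:realise} to the disjoint union of two copies of $B$, with $t$ on the first and $t'$ on the second. This gives typed graphs $X$ and $X'$ with the same constants $M$ and $N$. For a small untyped pattern $T$ with $\kappa$ blocks, let $c_T=M^\kappa N^{|T|-1}$. If $v\in X$ and $w\in X'$ have type $\tau$, then, ignoring types,
\begin{equation}\label{eq:counts}
\homc(T,X^v)=c_T\,a_\tau(T),\qquad\homc(T,(X')^w)=c_T\,b_\tau(T).
\end{equation}
We check the first identity by induction on $|T|$; the second is the same. Let $q$ be the position of $\tau$. Both sides vanish for $T\notin\T_q$, since $X^v\to U^q$. On $\T_q$, both equal $1$ on the single vertex and are multiplicative under joins. For a prime $P$, map its root block first and then the attached patterns. Lemma~\ref{lem:realise} and the induction hypothesis give the count $c_P\Lambda^a_\tau(t_\tau)(P)$, which is $c_Pa_\tau(P)$ by \eqref{eq:fix}.

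We claim that $X^v\equiv^i_\F(X')^w$ whenever $v$ and $w$ have the same type, of level at least $i\ge0$. For $i=0$, a pattern $P\in\F$ either lies outside $\T_q$ or satisfies $[P]\in L_0(q)$. In both cases its counts agree by \eqref{eq:counts}. For $i\ge1$, the vertices $v$ and $w$ have equally many neighbours of each type, because $t_\tau$ and $t'_\tau$ agree on single edges. All these types have level at least $i-1$, so the claim follows by induction.

Take $v$ and $w$ of type $\tau_0$. They are $\equiv^d_\F$-equivalent, and their counts of $Q$ differ by \eqref{eq:counts}. Both facts depend only on the balls of radius $d+k$ around $v$ and $w$. These balls are finite graphs, so $Q$ is not determined in $d$ rounds.\qed

\subsection{Proof of Proposition~\ref{prop:linear}}

By Theorem~\ref{thm:main}, we only have to show that each $Q_i$ is determined if the combination is. Let $G^v\equiv^d_\F H^w$ and put $\delta_i=\homc(Q_i,G^v)-\homc(Q_i,H^w)$. Let $Z^z$ be a pattern whose root has the label of $v$. Form the categorical products $G\times Z$ and $H\times Z$, on the pairs of equally labelled vertices, rooted at $(v,z)$ and $(w,z)$. Counts are multiplicative over such products, so the two are $\equiv^d_\F$-equivalent by \eqref{eq:bgrr}. Therefore $\sum_ic_i\delta_i\homc(Q_i,Z^z)=0$. If $z$ has another label, this equation holds term by term. Lemma~\ref{lem:lovasz}, applied to all patterns with at most $\max_i|Q_i|$ vertices, gives $c_i\delta_i=0$ for all $i$.\qed

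\section{Proofs of Section~\ref{sec:redundant}}

\subsection{Proof of Theorem~\ref{thm:compare}}

\fbox{$\Longleftarrow$} By Theorem~\ref{thm:main}, $\equiv^{d-e}_\F$ implies $\equiv^0_{\F'}$. By induction on $i$, the relation $\equiv^{d-e+i}_\F$ then implies $\equiv^i_{\F'}$.

\smallskip\noindent
\fbox{$\Longrightarrow$} Let $P\in\F'$, and fix an edge at its root. Let $m\ge1$ exceed the size of every pattern in $\F$, and write $T^{\star m}$ for the join of $m$ copies of $T$. Put $T_0=P$ and $T_{i+1}=D(T_i^{\star m})$, with root labels alternating between the labels of the two ends of the fixed edge. As $T_e$ is an $\F'$-pattern tree of depth $e$, it is determined in $d$ rounds of $\F$-$\WL$. So $[T_e]\in L_d(T_e)$ by Theorem~\ref{thm:main}.

Suppose that $[T_{i+1}]\in L_j(T_{i+1})$. The prime $T_{i+1}$ is too large to be a factor of a member of $\F$, so it belongs to $S_j(T_{i+1})$. Hence $j\ge1$ and $m[T_i]\in L_{j-1}(T_{i+1}\ext T_i^{\star m})$. This context consists of two copies of $T_i^{\star m}$ and a common neighbour of their roots. By the choice of labels it maps to $T_i$. Lemma~\ref{lem:mono} gives $[T_i]\in L_{j-1}(T_i)$. After $e$ such steps we obtain $d\ge e$ and $[P]\in L_{d-e}(P)$.\qed

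\subsection{Proof of Theorem~\ref{thm:complexity}}

\paragraph{Part (a).}
Let $\Pi$ be the least set of primes that contains the factors of all input patterns and, with each stem $DT$, the factors of $T$. Each member arises from a block of an input pattern, together with everything below that block. Hence $|\Pi|\le n$. Every generator of $L_d(C)$ either lies in $\Qb^\Pi$ or is a unit vector outside it. Therefore
\[
L_d(C)\cap\Qb^\Pi=L_0(C)+\operatorname{span}\{[P]\mid P\in S_d(C)\cap\Pi\}.
\]
So we only need the sets $S_d(C)\cap\Pi$, for contexts $C=(\cdots(Q\ext T_1)\ext\cdots)\ext T_m$ in which each $T_i$ comes from a stem $DT_i\in\Pi$.

Call the last $n$ terms of the sequence $Q,T_1,\dots,T_m$, or all of them if there are fewer, the \emph{window} of $C$. There are at most $(n+1)^n$ windows. Vertices outside the window have distance at least $n$ from the root. So the window decides which patterns with at most $n$ vertices map to $C$. Together with $T$, it also decides the window of $C\ext T$.

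By induction, $S_d(C)\cap\Pi$ depends only on the window of $C$, and the table of these sets for $d+1$ is a fixed function of the table for $d$. The sets grow with $d$, so the table is constant from $d=n(n+1)^n$ on. Each update consists of Gaussian elimination and exhaustive homomorphism tests into graphs with at most $n^2$ vertices. The total time is $2^{O(n\log n)}$, and Theorem~\ref{thm:main} gives (a).

\paragraph{Part (b).}
We let the context record the history of a computation, and let the patterns in $\F$ read it.

\smallskip\noindent\underline{The machine.}
Alternating polynomial space equals $\mathsf{EXPTIME}$ \citep{CKS}. By padding, there is a fixed alternating one-tape machine that stays on its input cells and accepts an $\mathsf{EXPTIME}$-complete language. We may assume that every state is deterministic, accepting, rejecting, or branching. A branching state is existential or universal, and leads to two distinct states without writing or moving.

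Write a computation as a word $\#c_0\#c_1\#\cdots$ over a fixed alphabet $\Xi$. Each configuration $c_i$ has length $m-1\ge2$, and the state is stored in the scanned cell. For a prefix $u=u_0\cdots u_p$ with $p\ge m$, the options for the next letter depend only on the \emph{triple} $(x,y,z)=(u_{p-m},u_{p-m+1},u_{p-m+2})$. We describe them by a family $\mathcal R(x,y,z)$ of pairwise disjoint subsets of $\Xi$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\{\{\sigma\},\{\sigma'\}\}$ if $y$ carries an existential state with outcomes $\sigma,\sigma'$;
\item $\{\{\sigma,\sigma'\}\}$ if $y$ carries a universal state with outcomes $\sigma,\sigma'$;
\item $\{\emptyset\}$ if $y$ carries an accepting state, and $\emptyset$ if it carries a rejecting one;
\item $\{\{\sigma\}\}$ otherwise, where $\sigma$ is the forced next letter.
\end{itemize}
Triples that cannot occur get the empty family. Define inductively that $u$ is \emph{winning} if the family of its triple contains a set $I$ such that $u\sigma$ is winning for all $\sigma\in I$. The machine accepts exactly when $\#c_0\#$ is winning.

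\smallskip\noindent\underline{The patterns.}
The label alphabet is the disjoint union of $\Zb_3$ and $\Xi$. Let $J$ be a triangle on the vertices $0,1,2$, each labelled by itself, with one leaf of every label in $\Xi$ at each of them. For $i\in\Zb_3$ define:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $A_i:=D_iJ^{i+1}$;
\item $T_{i,\sigma}$, which is $A_i$ with a leaf labelled $\sigma$ attached to the root;
\item $Y_{i,x,y,z}$, a path labelled $i,i-1,\dots,i-m$ starting from its root, with leaves labelled $x,y,z$ attached at distances $m,m-1,m-2$ from the root.
\end{itemize}
For every $i$, every triple and every $I\in\mathcal R(x,y,z)$, put into $\F$ the join $P_I$ of $Y_{i,x,y,z}$, of $A_i$, and of the stems $D_iT_{i+1,\sigma}$ for $\sigma\in I$.

For a word $u=u_0\cdots u_p$ with $p\ge m$, let $C_u$ be a path $v_0\cdots v_p$ rooted at $v_p$. The vertex $v_j$ has label $j\bmod3$ and a leaf labelled $u_j$. If $j\ge m$, a copy of $A_{j\bmod3}$ is attached to it as well. Let $Q:=C_{\#c_0\#}$. The instance has $O(m)$ vertices and can be built in polynomial time.

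Fix $u$ and let $i=p\bmod3$. We need four observations.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(1)] We have $C_u\ext T_{i+1,\sigma}=C_{u\sigma}$. Also $D_iT_{i+1,\sigma}\to A_i\to C_u$, because $T_{i+1,\sigma}\to J^{i+1}$.
\item[(2)] The only neighbour of $v_j$ labelled $j-1\bmod 3$ is $v_{j-1}$. Hence $Y_{i,x,y,z}\to C_u$ exactly when $(x,y,z)$ is the triple of $u$. The members of $\F$ that map to $C_u$ are therefore the $P_I$ for this $i$ and this triple.
\item[(3)] If a tree $Z$ maps to a context $C$, then $[Z]\in L_d(C)$ for all large $d$. This follows by induction on the depth of $Z$.
\item[(4)] All factors of members of $\F$ are stems, whereas $J^{i+1}$ has a factor that is not. So $[J^{i+1}]$ lies in no $L_d(C)$, and $A_i$ lies in no $S_d(C)$.
\end{enumerate}

\smallskip\noindent\underline{Correctness.}
If $u$ is winning, then $[A_i]\in L_d(C_u)$ for all large $d$. We show this by induction along the definition of winning. Let $I$ be the witnessing set. For $\sigma\in I$ and large $d$, the induction hypothesis and (3) give $[T_{i+1,\sigma}]\in L_{d-1}(C_{u\sigma})$. So $D_iT_{i+1,\sigma}\in S_d(C_u)$ by (1). Subtracting these stems and the tree $Y_{i,x,y,z}$ from $[P_I]$ leaves $[A_i]$.

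Conversely, suppose that $[A_i\star Z]\in L_d(C_u)$ for some tree $Z$. We show by induction on $d$ that $u$ is winning, with at most $d$ letters appended along each branch. By (2), the vector is $\sum_Ic_I[P_I]$ plus a combination of stems from $S_d(C_u)$. By (4), the coordinate of $A_i$ gives $\sum_Ic_I=1$, so some $c_I$ is non-zero. Let $\sigma\in I$. The prime $D_iT_{i+1,\sigma}$ is not a factor of $A_i\star Z$, nor of any other $P_{I'}$ in the sum, since the sets are disjoint. Hence it lies in $S_d(C_u)$. This means that $d\ge1$ and $[T_{i+1,\sigma}]\in L_{d-1}(C_{u\sigma})$, and the induction hypothesis applies to $u\sigma$.

The pattern $Q$ is the join of $A_{m\bmod3}$ and a tree. So it is redundant exactly when the machine accepts. Together with (a), this proves $\mathsf{EXPTIME}$-completeness.

Finally, apply the construction to a deterministic machine that counts in binary on its tape and then accepts. It takes $2^{\Omega(m)}$ steps. By the converse direction above, $Q$ is then redundant but needs $2^{\Omega(m)}=2^{\Omega(n)}$ rounds. The union of the two label alphabets serves for both claims.\qed

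\subsection{Proof of Proposition~\ref{prop:stable}}

Let $A$ be the adjacency matrix of the disjoint union of $G$ and $H$, and let $z$ be the vector of counts of $K_3$ at its vertices. For $j\ge2$, the vector $A^jz$ lists the counts of $D^jK_3$, which is an $\F$-pattern tree. By \eqref{eq:bgrr}, it has equal entries at $v$ and $w$. Since $A$ is diagonalisable, $A$ is a linear combination of $A^2,A^3,\dots$. So $Az$, which lists the counts of $Q$, has equal entries at $v$ and $w$ as well.

On the other hand, all generators of every $L_d(C)$ are unit vectors of stems, so $[K_3]\notin L_d(C)$. Hence the prime $DK_3$ lies in no $S_d(Q)$. It also differs from $DDK_3$. Therefore $[Q]\notin L_d(Q)$ for every $d$, and $Q$ is not redundant by Theorem~\ref{thm:main}.\qed

\end{document}
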